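# The lifetime of a continually retrained risk prediction algorithm under sample-split monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

When a clinical risk model is retrained on a fraction $\rho$ of the patients and monitored on the rest, every distribution shift starts a race between repair and detection. We ask how long the best updating procedure can keep a model in service against the best valid calibration monitor. We study two risk regimes that alternate once every $L$ patients on average, with outcomes censored by treatments that depend on the deployed model. If updates are spaced by more than order $\log L$ patients, the optimal lifetime is $L^{h+o(1)}$, and we determine $h$ exactly. It equals one for $\rho\le 1/2$ and lies strictly between one and two for $\rho>1/2$, whatever the shift, case mix, or degree of clinician trust. For small shifts, $h$ tends to $1/(2\sqrt{\rho(1-\rho)})$ when $1/2\le\rho\le(2+\sqrt2)/4$, and to $4\rho-2$ for larger $\rho$. The threshold at one half persists when updates are more frequent. Finally, we show that the updater's advantage disappears under a stronger notion of calibration, which allows the monitor to use each update to choose which past outcomes to test.

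## 1 Introduction

A risk prediction algorithm in clinical use must cope with shifts in the patient data. Retraining aims to repair the model after a shift, and monitoring aims to report that it is miscalibrated. Feng et al. (2022) combined the two in the presence of confounding medical interventions (CMI), where predictions influence treatment and only patients receiving standard of care (SOC) reveal the prediction target. To avoid collider bias, they required that the two procedures use different patients.

As a motivating example, their study of postoperative nausea gave 40% of the stream to retraining and 60% to monitoring. Their simulations showed that retraining postpones alarms, and they suggested that a fast enough updater could greatly prolong the life of a model. This leaves a quantitative question: *how long can a model be kept alive, and how does the answer depend on the split?*

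Comparing two average detection delays does not settle this. A long-lived model meets many shifts, and the monitor need only win after an unlucky one. The monitor can also pool weak evidence across shifts, and it sees the deployed models, which leak information about the updater's data. In turn, the updater may hedge its predictions, randomize, or issue decoy updates.

We solve this problem, at the level of exponents, for two recurring risk regimes. One explicit updater survives for $L^{h-o(1)}$ patients against every valid monitor, and one explicit monitor stops every updater within $L^{h+o(1)}$ patients. An updater with any strict majority of the data can thus hide polynomially many shifts, whereas one with a strict minority is caught at the first shift. The exact result assumes a minimum spacing between updates. For more frequent updates, we prove that the exponent is unchanged over a range of splits and bound it elsewhere.

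In addition, we identify why monitors lose. The usual null hypothesis lets future models depend on monitored outcomes, although sample splitting rules this out. Dropping this protection permits a look-back chart that catches the first shift for every split.

## 2 Two competing procedures

### 2.1 The data stream

Patients $t=1,2,\dots$ have independent, identically distributed (IID) covariates $X_t$ with full support on a finite set $\mathcal X$. An unobserved regime $S_t\in\{0,1\}$ starts at $S_0=0$ and flips independently at each time with probability $1/L$. We call a flip a *shift*. The regimes have distinct risk functions $r_0,r_1:\mathcal X\to(0,1)$. The model deployed for patient $t$ is a function $f_t:\mathcal X\to(0,1)$, and $A_t=0$ denotes SOC.

**Assumption 2.1 (conditional exchangeability).** Given the past, $S_t$, $f_t$ and $X_t=x$, the treatment $A_t$ and the binary SOC outcome $Y_t(0)$ are independent, with
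$$\Pr(Y_t(0)=1)=r_{S_t}(x),\qquad \Pr(A_t=0)=\pi(x,f_t(x)).$$
Each $\pi(x,\cdot):[0,1]\to(0,1)$ is Lipschitz.

The function $\pi$ describes clinician trust. The outcome $Y_t=Y_t(0)$ is used only under SOC, so the patient's *record* is $O_t=(X_t,A_t,(1-A_t)Y_t)$. Let $P_{f,s}$ be its law under model $f$ and regime $s$.

Fix $\rho\in(0,1)$ and write $\bar\rho=1-\rho$. Time $t$ is an *update time* if $\lfloor\rho t\rfloor>\lfloor\rho(t-1)\rfloor$, and a *monitoring time* otherwise. Both procedures may know all of these parameters. Limits are taken as $L\to\infty$.

### 2.2 The updater

An *updater* chooses $f_t$ as any function of a private random seed and the records from earlier update times. It is not restricted to deploying $r_0$ or $r_1$.

**Assumption 2.2 (spacing).** Each deployed model is kept for at least $w$ consecutive patients, where $\lceil1/\bar\rho\rceil\le w=L^{o(1)}$.

The smallest permitted spacing is a constant, which ensures that every model meets at least one monitoring time.

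### 2.3 The monitor

The monitor sees all deployed models and the records from monitoring times. Let $\mathcal G_t$ be generated by $f_1,\dots,f_t$ and the monitored records before $t$. The null hypothesis is
$$H_0:\quad \Pr(Y_t=1\mid\mathcal G_t,X_t,A_t=0)=f_t(X_t)\quad\text{at every monitoring time }t.\tag{1}$$
As in the standard monitoring problem of Feng et al. (2022) with a known pre-change parameter, the models, covariates and treatments may depend arbitrarily on the past.

Fix $\alpha\in(0,1)$ and a horizon $T$. A monitor with alarm time $\hat T$ is *valid* if $\Pr(\hat T\le T)\le\alpha$ under every law satisfying (1). By Ville's inequality, this includes every chart that fires when a nonnegative $H_0$-supermartingale started at one reaches $1/\alpha$.

## 3 The lifetime exponent

For $i\in\{0,1\}$, let $\ell_i(o)=P_{f,1-i}(o)/P_{f,i}(o)$. The treatment propensities cancel, so this likelihood ratio does not depend on $f$. Write $\|\ell_i\|_p=(\mathbb E\,\ell_i^p)^{1/p}$, with the expectation under $P_{r_i,i}$. Define
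$$\mathcal C_i=\Big\{(p,q)\in(0,1]\times[1,2]:\ \|\ell_i\|_p^{\rho}\,\|\ell_i\|_q^{\bar\rho}\le1\Big\},$$
$$h_i=\max_{(p,q)\in\mathcal C_i}\Big(\frac1p+\frac1q-1\Big)^{-1},\qquad h=\min(h_0,h_1).\tag{2}$$
Our main result follows. Proofs of all statements are deferred to the Appendix.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $T=\lfloor L^b\rfloor$ for a fixed $b>0$.*

*(a) If $b<h$, there is an updater against which every valid monitor has $\Pr(\hat T\le T)\le\alpha+o(1)$, uniformly over monitors.*

*(b) If $b>h$ and $w/\log L\to\infty$, there is a valid monitor with $\Pr(\hat T\le T)\to1$, uniformly over updaters.*

The pair $(p,q)$ describes the shifts that end the model's life. After such a shift, the updater's records happen to resemble $p$ times the true change in log odds, while the monitor's records resemble $q$ times that change. When $q<2$, the monitor wins through a few extreme episodes. When $q=2$, it generally has to pool many inconclusive ones.

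### 3.1 An optimal updater

For $\rho\le1/2$, a locked model attains the exponent. For $\rho>1/2$, let $(p_i,q_i)$ attain (2). Algorithm 1 is a cumulative sum (CUSUM) rule (Page, 1954) tuned to a fraction $p_i<1$ of the true shift, even though the true shift is known.

> **Algorithm 1: CUSUM updating with an understated shift**
>
> Start with $i=0$ and $V=1$. For $t=1,2,\dots$:
>
> 1. Deploy $f_t=r_i$.
> 2. If $t$ is an update time, set $V\leftarrow\max\{1,\ V\,(\ell_i(O_t)/\|\ell_i\|_{p_i})^{p_i}\}$.
> 3. If $V\ge L^{h_i}$ and the current model has served at least $w$ patients, set $i\leftarrow1-i$ and $V\leftarrow1$.

We prove that everything the monitor observes is then within total variation $o(1)$ of a law satisfying (1).

### 3.2 An optimal monitor

The monitor in Theorem 3.1(b) runs three charts and needs no knowledge of the updater. A Bayes factor chart catches updaters whose models are wrong too often. A second chart accumulates truncated likelihood ratios over short blocks, and catches updaters that are reluctant to leave a correct model. A third catches those that do leave a correct model.

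### 3.3 Frequent updates

With short spacing, an updater can withdraw a mistaken update before the monitor has collected much evidence against it. The monitor can respond by betting against updates that its own recent records do not support.

Let $J_i=-\mathbb E\log\ell_i>0$ under $P_{r_i,i}$. Let $z_i>1$ be the largest $z\in[1,2]$ with $\rho\log\|\ell_i\|_z\le\bar\rho J_i$, and set
$$\Gamma_i(g)=\max_{(p,q)\in\mathcal C_i}q\{1-g(1/p-1)\},\qquad \bar h=\min_i\Gamma_i\big(\min(h_i,z_i)\big).$$

**Theorem 3.2.** *For every spacing in Assumption 2.2, the conclusion of Theorem 3.1(b) holds when $b>\bar h$.*

The optimal exponent is therefore exactly $h$, for every spacing, whenever $\bar h=h$.

## 4 The split, the shift, and clinician trust

**Proposition 4.1.**

*(a) If $\rho\le1/2$, then $h=\bar h=1$. If $\rho>1/2$, then $1<h\le\bar h\le3-1/\rho<2$.*

*(b) If $h_i\le z_i$ for both $i$, then $\bar h=h$. For any risks, case mix and trust function, this holds for all $\rho$ up to some $\rho_1>1/2$.*

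*(c) As $\delta=\max_o|\log\ell_0(o)|\to0$, uniformly over case mixes and trust functions,*
$$h\longrightarrow h_\circ(\rho)=\begin{cases}1,&\rho\le\frac12,\\[2pt] \dfrac1{2\sqrt{\rho(1-\rho)}},&\frac12\le\rho\le\frac{2+\sqrt2}4,\\[6pt] 4\rho-2,&\frac{2+\sqrt2}4\le\rho<1.\end{cases}$$
*For each $\rho<4/5$, we have $\bar h=h$ once $\delta$ is small enough.*

The number of shifts survived is $L^{h-1+o(1)}$. For small shifts, giving the updater 60%, 80% or 90% of the data yields roughly $L^{0.02}$, $L^{0.25}$ or $L^{0.6}$ shifts. Over-trust may slow both procedures considerably, but it cannot move the threshold at one half, and its effect on the exponent vanishes for small shifts.

## 5 Catching the first shift

Under sample splitting, future models cannot react to monitored outcomes. It is then reasonable to demand the stronger property
$$H_0^+:\quad \Pr\big(Y_t=1\mid\mathcal G_t,(f_s)_{s>t},X_t,A_t=0\big)=f_t(X_t)\quad\text{at every monitoring time }t.$$
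A model that always equals the true risk satisfies $H_0^+$. Under this null, the monitor may wait for a substantial update and then test the outcomes just before it. The update reduces the number of candidate changepoints from about $L$ to a power of $\log L$.

**Theorem 5.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\kappa$ be the time of the first shift. In each case below, there are a monitor and a constant $C$ such that $\Pr(\hat T\le\kappa+C\log L)\to1$, uniformly over updaters.*

*(a) $\rho<1/2$, and the monitor satisfies $\Pr(\hat T<\infty)\le\alpha$ under $H_0$.*

*(b) $\rho\in(0,1)$ is arbitrary, and the monitor satisfies $\Pr(\hat T<\infty)\le\alpha$ under $H_0^+$.*

For $\rho>1/2$, insisting on validity under all of $H_0$ thus costs a polynomial factor in the time to an alarm.

## 6 Related work

The competition between updating and monitoring was observed in simulations by Feng et al. (2022). The closest later work is that of Minato et al. (2026), who study an adaptive random forest and a CUSUM chart that read the same stream. They bound the probability that this chart detects a single transient error. Atarmla (2026) characterizes faults that are invisible to monitors required to tolerate drift. Neither paper optimizes over both updaters and monitors, and we know of no earlier threshold in the split or exponent for the lifetime. Sequential calibration tests are developed by Arnold et al. (2023) and Farran (2026), among others.

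A forecaster who sees every outcome can pass broad classes of tests without knowing the data distribution (Foster and Vohra, 1998; Sandroni, 2003). Olszewski and Sandroni (2008) showed the importance of whether a test may use future forecasts, which parallels our distinction between $H_0$ and $H_0^+$. Our updater never sees the outcomes on which it is tested. Covert change detection (Lo and Bloch, 2026; Ramtin et al., 2026) also involves hiding from a detector, but the hidden object there is a sensing action or an adversarially chosen change.

Our proofs borrow several techniques. Exponential tilting to trade off two testing errors goes back to Hoeffding (1965). Truncated likelihood ratios, and the transition between extreme and pooled evidence, come from sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004). Bounding relative entropy by a squared mixture weight is standard in covert communication (Bash et al., 2013). The mixture chart is in the style of Shiryaev (1963), and the delay bound in Appendix D adapts the change of measure of Lai (1998).

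## 7 Discussion

The division of data between retraining and monitoring determines what a quiet control chart means. If the updater holds the majority, silence is compatible with polynomially many shifts, each followed by a period of wrong predictions. A hospital that wants these episodes reported can give the majority to the monitor, or use the updates to direct a retrospective test.

Several questions remain. We have not determined the exponent when updates are frequent and $\bar h>h$; in that case we know only that it lies in $[h,\bar h]$. Our results are asymptotic and assume two known regimes, a fixed trust function and a deterministic split. Richer families of shifts, or a tolerance for small miscalibration, may lead to different exponents.

## References

- Arnold, S., Henzi, A. and Ziegel, J. F. (2023). Sequentially valid tests for forecast calibration. *Ann. Appl. Stat.* 17.
- Atarmla, A.-R. (2026). The price of self-calibration. arXiv:2609.23254.
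- Bash, B. A., Goeckel, D. and Towsley, D. (2013). Limits of reliable communication with low probability of detection on AWGN channels. *IEEE J. Sel. Areas Commun.* 31.
- Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.
- Farran, T. (2026). When your model stops working: anytime-valid calibration monitoring. arXiv:2603.13156.
- Feng, J., Gossmann, A., Pennello, G., Petrick, N., Sahiner, B. and Pirracchio, R. (2022). Monitoring machine learning (ML)-based risk prediction algorithms in the presence of confounding medical interventions. arXiv:2211.09781.
- Foster, D. P. and Vohra, R. V. (1998). Asymptotic calibration. *Biometrika* 85.
- Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36.
- Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.
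- Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44.
- Lo, Y.-F. and Bloch, M. R. (2026). Covert Bayesian quickest change detection. arXiv:2605.16140.
- Minato, R., Popineau, F., Rimmel, A. and Doan, B.-L. (2026). The blind spot paradox. arXiv:2610.05853.
- Olszewski, W. and Sandroni, A. (2008). Manipulability of future-independent tests. *Econometrica* 76.
- Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41.
- Ramtin, A. R., Nain, P. and Towsley, D. (2026). Quickest change detection in discrete-time in presence of a covert adversary. arXiv:2601.20022.
- Sandroni, A. (2003). The reproducible properties of correct forecasts. *Int. J. Game Theory* 32.
- Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory Probab. Appl.* 8.

# Appendix

We use the following notation throughout.

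| Symbol | Meaning |
|---|---|
| $N$ | $\lceil\log^2L\rceil$ |
| $\mathcal F_t$ | The seed, and all regimes and records through time $t$; it determines $f_{t+1}$ |
| $\mathcal U$ | The seed, all regimes, and all records from update times |
| $R_U,\ R_M$ | Products of $\ell_i(O_j)$ over the update and monitoring times of a stated interval |
| w.h.p. | With probability $1-o(1)$, uniformly over updaters |

Given $\mathcal U$, the models are fixed and the monitored records are independent with laws $P_{f_t,S_t}$. Any $s$ consecutive times contain between $\rho s-1$ and $\rho s+1$ update times. Positive constants $c,C$ may change between lines. They never depend on $L$, the updater, or the tolerance $\eta$ introduced in Appendix C. We take $L$ sufficiently large.

## A Properties of the exponent

Fix $i$, and write $\ell=\ell_i$ and $P=P_{r_i,i}$. Let
$$\Lambda(a)=\log\mathbb E_P\ell^a,\qquad D_a=a\Lambda'(a)-\Lambda(a),\qquad I=D_1.$$
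The function $\Lambda$ is strictly convex with $\Lambda(0)=\Lambda(1)=0$, and $D_a>0$ for $a>0$. The function $\phi(u)=u\Lambda(1/u)$ is convex, with $\phi(1)=0$ and $\phi'(u)=-D_{1/u}$. In the coordinates $u=1/p\ge1$ and $v=1/q\in[1/2,1]$, the constraint defining $\mathcal C_i$ reads $\rho\phi(u)+\bar\rho\phi(v)\le0$. Since $\phi$ lies above its tangent at one, every feasible pair satisfies
$$\rho(u-1)\ge\bar\rho(1-v).\tag{3}$$
The maxima defining $h_i$ and $\Gamma_i(g)$ for $g>0$ are attained, because $(1,1)$ is feasible and beats all large $u$. The function $\Gamma_i$ is convex, continuous and nonincreasing on $(0,\infty)$. Rearranging $h_i(u+v-1)\ge1$, which holds with equality at the optimum, gives $\Gamma_i(h_i)=h_i$.

*Proof of Proposition 4.1.* (a) By (3),
$$\Gamma_i(1)\le\max_{1/2\le v\le1}\frac{1-(\bar\rho/\rho)(1-v)}{v}=\max(1,\,3-1/\rho).$$
Also $1\le h_i\le\Gamma_i(\min(h_i,z_i))\le\Gamma_i(1)$. If $\rho>1/2$, choose $\theta\in(\bar\rho/\rho,1)$. The pair $(u,v)=(1+\theta x,1-x)$ is feasible for small $x>0$, so $h_i>1$.

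(b) The first claim follows from $\Gamma_i(h_i)=h_i$. For the second, $h_i\to1$ as $\rho\downarrow1/2$ by (a), while $z_i>1$ is nonincreasing in $\rho$.

(c) The quantity $\Lambda''(a)$ is the variance of $\log\ell$ under the law with density $\ell^a/\mathbb E_P\ell^a$ relative to $P$. For $a\in[0,2]$ this density lies in $[e^{-4\delta},e^{4\delta}]$, so $\Lambda''(a)=e^{O(\delta)}\Lambda''(0)$. Since $\Lambda(0)=\Lambda(1)=0$,
$$\log\|\ell\|_a=\tfrac12(a-1)\Lambda''(0)e^{O(\delta)},\qquad J_i=\tfrac12\Lambda''(0)e^{O(\delta)}.$$
Thus $\mathcal C_i$ lies between two sets of the form $\{\rho'p+(1-\rho')q\le1\}$ with $\rho'\to\rho$.

For $\rho>1/2$ and $\rho p+\bar\rho q\le1$, Cauchy–Schwarz gives $1/p+1/q\ge(\sqrt\rho+\sqrt{\bar\rho})^2$. Equality holds at $1/p=\rho+\sqrt{\rho\bar\rho}$ and $1/q=\bar\rho+\sqrt{\rho\bar\rho}$. This point has $q\le2$ exactly when $\rho\le(2+\sqrt2)/4$. Otherwise, by convexity, the optimum is $q=2$ and $p=(2\rho-1)/\rho$. These values give $h_\circ$, which is continuous. Finally, $z_i\to1/\rho$, and $h_\circ(\rho)<1/\rho$ for $\rho<4/5$. ∎

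**Lemma A.1.** *Let $1\le g\le h_i$ and $\Gamma=\Gamma_i(g)$. There is $(p,q)\in\mathcal C_i$ meeting the constraint with equality such that, with $m=g\bar\rho D_q/(\rho D_p)$ and $m'=\min(m,\Gamma)$,*
$$1-g(1/p-1)+m(1-1/q)=(\Gamma+m')/2.\tag{4}$$

*Proof.* If $\rho\le1/2$, then $g=\Gamma=1$. Take $p=q=1$, for which $m\ge1$.

Otherwise $\Gamma\ge h_i>1$. A maximizer in the definition of $\Gamma$ minimizes $g(u-1)+\Gamma v$ over $\mathcal C_i$, with minimum one. Hence $v<1$, and $u>1$ by (3). The constraint is active, since otherwise $u$ could be decreased. Along its boundary $du/dv=-m/g$, so the objective has derivative $\Gamma-m$ in $v$. Therefore either $m=\Gamma$, or $v=1/2$ and $m\le\Gamma$. The left side of (4) is $\Gamma v+m(1-v)$, which has the stated value in both cases. ∎

## B Proof of Theorem 3.1(a)

If $\rho\le1/2$, then $b<1$. W.h.p. no shift occurs by time $T$, so the locked model $r_0$ suffices.

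Let $\rho>1/2$ and run Algorithm 1. Since $h_i>1$, (3) gives $p_i<1$. Write $f_t=r_{B_t}$, and let $V_t$ be the value of $V$ after step 2, with $B_0=0$ and $V_0=1$.

**Slow updates are rare.** Suppose that $B_k=i$ and that this model has served $w$ patients before time $k$. Write $(p,q)=(p_i,q_i)$. Let $\mu$ be the probability that $B_k=\dots=B_t$, given $\mathcal F_{k-1}$ and given that the regime is $1-i$ on $[k,t]$. Let $n_U$ and $n_M$ count the update and monitoring times in $[k,t)$.

The absence of a switch forces $R_U<L^{h_i/p}\|\ell_i\|_p^{n_U}$ on this interval. Changing measure to IID records from $P_{r_i,i}$ and writing $R_U=R_U^pR_U^{1-p}$, we obtain
$$\mu=\mathbb E\big[R_U\mathbf 1\{\text{no switch}\}\big]\le L^{h_i(1/p-1)}\|\ell_i\|_p^{n_U}.\tag{5}$$

**Excluding failures.** Let $\sigma$ be the first time $t$ at which one of the following occurs:

- (F1) A shift occurs at $t$, at most $N+w$ steps after the previous shift or time zero.
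- (F2) $S_{t-1}=B_{t-1}=i$ and $V_{t-1}\ge L^{h_i}/4$ for some $i$.
- (F3) $S_j\ne B_j$ for every $j\in[t-N,t]$.

Before $\sigma$, a correct model is never replaced. By induction, each model is correct from its deployment until the next shift, has served $w$ patients by then, and is replaced within $N$ steps of that shift.

The probability of (F1) by time $T$ is at most $(N+w)(1/L+T/L^2)=o(1)$. If (F2) occurs at $\sigma$, then for some start time $k$ the product of the multipliers in step 2 from $k$ onward reaches $L^h/4$ while $S=B$. This product, set to zero once $S\ne B$, is a nonnegative supermartingale. Ville's inequality and a union bound over $k$ give probability at most $4TL^{-h}=o(1)$. If only (F3) occurs at $\sigma$, then (5) applies with $t-k=N$. Since $\|\ell_i\|_p<1$, this has total probability at most $TL^Ce^{-cN}=o(1)$. Hence $\Pr(\sigma\le T)=o(1)$.

Now modify the process by drawing the monitored records at times $t\ge\sigma$ from $P_{r_{B_t},B_t}$. This changes the law of the monitor's observations through $T$ by $o(1)$ in total variation. It does not affect $S$, $B$ or $\sigma$. We work with the modified process from here on.

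**Bounding the monitor's posterior.** Let $\gamma_t=\Pr(S_t\ne B_t,\ \sigma>t\mid\mathcal G_t)$. The event inside is the disjoint union, over $k\in(t-N,t]$, of the events $F_k$ that $\sigma>t$ and the current mismatch began at $k$.

Fix $k$ and put $\gamma=\Pr(F_k\mid\mathcal G_t,\mathcal F_{k-1})$. By Jensen's inequality,
$$\mathbb E\big[\Pr(F_k\mid\mathcal G_t)^2\big]\le\mathbb E\gamma^2=\mathbb E[\gamma\mathbf 1_{F_k}].$$
Condition on a history $\mathcal F_{k-1}$ compatible with $F_k$. Then $S_{k-1}=B_k=i$ for some $i$, we have $V_{k-1}<L^{h_i}/4$, and (5) applies. If the regime instead stayed at $i$ through time $t$, the probability $\mu_0$ of no switch would be at least $1-1/4-NL^{-h_i}\ge1/2$, by Ville's inequality.

These two scenarios produce the same sequence of models. Comparing them by Bayes' rule gives, on $F_k$,
$$\gamma\le\min\Big\{1,\ \frac{\mu R_M}{(L-1)\mu_0}\Big\}\le\Big(\frac{4\mu R_M}{L}\Big)^{q-1},$$
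where $R_M$ is taken over $[k,t)$ and we used $0\le q-1\le1$.

The event $F_k$ has conditional probability at most $\mu/L$. Given $F_k$, the monitored records in $[k,t)$ are IID from $P_{r_i,1-i}$, so $R_M^{q-1}$ has mean $\|\ell_i\|_q^{qn_M}$. By (5), the constraint in $\mathcal C_i$, and (2),
$$\mathbb E[\gamma\mathbf 1_{F_k}\mid\mathcal F_{k-1}]\le4\Big(L^{-1+h_i(1/p-1)}\|\ell_i\|_p^{n_U}\|\ell_i\|_q^{n_M}\Big)^q\le CL^{-h_i}.$$
Cauchy–Schwarz over $k$ now yields $\mathbb E\gamma_t^2\le CN^2L^{-h}$.

**Constructing a nearby null.** Define a law $Q$ for the monitor's observations as follows. Draw $B_t$ from its conditional law, in the modified process, given the monitor's earlier observations. At monitoring times, then draw $O_t$ from $P_{r_{B_t},B_t}$. The law $Q$ satisfies (1).

In the modified process, the law of a monitored $O_t$ given $\mathcal G_t$ is $(1-\gamma_t)P_{r_i,i}+\gamma_tP_{r_i,1-i}$, where $i=B_t$. Its relative entropy from $P_{r_i,i}$ is at most its chi-squared divergence, which is at most $C\gamma_t^2$. By the chain rule, the total relative entropy from $Q$ through time $T$ is at most $CTN^2L^{-h}=o(1)$. Pinsker's inequality completes the proof, because every valid monitor has $Q(\hat T\le T)\le\alpha$. ∎

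## C Proofs of Theorems 3.1(b) and 3.2

Relabel the regimes so that $i=0$ attains the minimum defining $h$ or $\bar h$, as appropriate. The argument does not depend on the initial regime. We use the notation of Appendix A with $i=0$. Since a monitor can stop testing early, we may assume $b<2$.

For Theorem 3.1(b), set $g=h_0$. For Theorem 3.2, use continuity to choose $g\in[1,h_0]$ with $g<z_0$ and $\Gamma_0(g)<b$. In both cases $g\le\Gamma:=\Gamma_0(g)<b$. Take $p,q,m,m'$ from Lemma A.1. Fix $\zeta>0$ with $4\zeta\le b-\Gamma$. For Theorem 3.2, also require $g+2\zeta<z_0$.

Finally, fix a sufficiently small $\eta\in(0,\|r_1-r_0\|_\infty/2)$. Call time $t$ *near* if $d_t:=\|f_t-r_0\|_\infty\le\eta$, and *wrong* if $\|f_t-r_{S_t}\|_\infty>\eta$. By Assumption 2.1, at near times,
$$P_{f_t,0}(o)=e^{O(\eta)}P(o),\qquad P_{f_t,1}(o)=e^{O(\eta)}\ell(o)P(o).\tag{6}$$
Let $\chi_t$ indicate that $t$ is a monitoring time with $A_t=0$, and define
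$$\xi_t=\chi_t\operatorname{sign}\{f_t(X_t)-r_0(X_t)\}\,\{f_t(X_t)-Y_t\}.$$
Under $H_0$, these are martingale differences bounded by one. In the actual process, $\mathbb E[\xi_t\mid\mathcal U]\ge cd_t$ at monitoring times with $S_t=0$.

We also use a counting bound. For a finite sequence of adapted events $E_k$ with conditional probabilities $a_k$, the process $\exp\{\sum(a_k/2-\mathbf 1_{E_k})\}$ is a supermartingale. So w.h.p.
$$\textstyle\sum_k\mathbf 1_{E_k}\ge\frac12\sum_ka_k-\log L.\tag{7}$$

### C.1 The first chart: models that are often wrong

If $\chi_t=1$, let $\psi_t(s)$ be the ratio of the Bernoulli likelihoods of $Y_t$ under $r_s(X_t)$ and under $f_t(X_t)$. Otherwise let $\psi_t(s)=1$. Let $M_t$ be the average of $\prod_{j\le t}\psi_j(S_j')$ over an independent copy $S'$ of the regime process. This is a mean-one martingale under $H_0$. **Chart 1** fires when $M_t\ge3/\alpha$.

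**Lemma C.1.** *Let $t$ be a finite $\mathcal U$-measurable time, and let $\Sigma_t$ count the shifts through $t$. W.h.p., either Chart 1 has fired by $t$, or the number of wrong times through $t$ is at most $C\eta^{-2}\{(\Sigma_t+1)\log L+t/L\}$.*

*Proof.* Let $\Pi_t=\prod_{j\le t}\psi_j(S_j)$. Keeping only the true path in the average gives
$$M_t\ge L^{-\Sigma_t}(1-1/L)^t\,\Pi_t.\tag{8}$$
Let $\omega$ count the wrong monitoring times through $t$. The Hellinger affinity of Bernoulli laws with means $a$ and $a'$ is at most $1-(a-a')^2/2$, so $\mathbb E[\Pi_t^{-1/2}\mid\mathcal U]\le e^{-c\eta^2\omega}$. By Markov's inequality, w.h.p.
$$\log\Pi_t\ge2c\eta^2\omega-2\log\log L.\tag{9}$$
If $M_t<3/\alpha$, then (8) and (9) bound $\omega$ as claimed.

Every time lies in an interval of $\lceil1/\bar\rho\rceil$ times with a common model, and that interval contains a monitoring time. Allowing for intervals that contain a shift or extend past $t$, there are at most $C(\omega+\Sigma_t+1)$ wrong times in total. ∎

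W.h.p. $\Sigma_T\le2T/L$. So unless Chart 1 fires, w.h.p. there are at most $L^{b-1+o(1)}$ shifts and wrong times through $T$.

### C.2 Quiet and restless blocks

Divide $[1,T/2]$ into $n_*=\lfloor T/(2n)\rfloor$ blocks of length $n=\lceil g\log L/(\rho D_p)\rceil$, discarding any remainder. Then
$$\rho nD_p=g\log L+O(1),\qquad\bar\rho nD_q=m\log L+O(1).\tag{10}$$
A block starting at $t>N$ is *eligible* if the regime is $0$ on $[t-N,t)$ and all times in $[t-N,t]$ are near. Eligibility is determined by $\mathcal F_{t-1}$.

Regime covariances decay as $(1-2/L)^{|s-t|}$, and $T/L\to\infty$. By Chebyshev's inequality, the fraction of blocks preceded by regime $0$ tends to $1/2$. Such a block is ineligible only if its start is within $N+1$ steps of time zero, a shift, or a wrong time. So w.h.p., either Chart 1 fires or at least $n_*/3$ blocks are eligible.

For an eligible block, fix $\mathcal F_{t-1}$ and imagine feeding the updater IID records from $P$. Call the block *quiet* if the probability that it would contain a non-near time is at most $L^{-g-\zeta}$, and *restless* otherwise. It remains to obtain an alarm when at least $n_*/6$ blocks are quiet, and when at least $n_*/6$ are restless.

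### C.3 The second chart: many quiet blocks

Set
$$K=e^{\bar\rho n\Lambda'(q)},\qquad\lambda=K^{-1}L^{-(b-m')/2-\zeta}.$$
Since $q\Lambda'(q)\ge D_q$, we have $K^2\ge K^q\ge L^m$, and hence $\lambda\le L^{-b/2}$. At near times, define
$$e_t=1+\chi_t\,\frac{r_1(X_t)-r_0(X_t)}{r_0(X_t)\{1-r_0(X_t)\}}\,\{Y_t-f_t(X_t)\}.$$
This equals $\ell(O_t)e^{O(\eta)}$ at near monitoring times.

Let $W_k$ be the running product of the $e_t$ in block $k$. The product is stopped upon reaching at least $K$, just before the first non-near time, or at the end of the block, whichever comes first. For a constant $C_0$ chosen below, put
$$\Delta_k=W_k-1+C_0\sum_{t\text{ near, in block }k}\xi_t.$$
We have $-Cn\le\Delta_k\le CK$, so $\lambda|\Delta_k|\le1/2$. Under $H_0$, each $\Delta_k$ has conditional mean zero. **Chart 2** fires when the martingale $\prod_k(1+\lambda\Delta_k)$ reaches $3/\alpha$.

Call a block *clean* if all its near times have regime $0$. This property is $\mathcal U$-measurable.

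**Clean blocks.** Condition on $\mathcal U$. At a near monitoring time in a clean block, $\mathbb Ee_t\ge1-Cd_t$. Successive conditioning gives $\mathbb EW_k\ge1-C\sum d_t$, where the sum is over these times. A large enough $C_0$ therefore makes $\mathbb E\Delta_k\ge0$.

Also $\mathbb Ee_t^q\le e^{\Lambda(q)+C\eta}$, and this bound is at least one, so it can be applied to the stopped product. Using $W_k\le CK$,
$$\mathbb EW_k^2\le(CK)^{2-q}\,\mathbb EW_k^q\le K^{2-q}e^{\bar\rho n\Lambda(q)}L^{C\eta}\le K^2L^{-m+C\eta}.$$
Because $K^2\ge L^m$, it follows that $\mathbb E\Delta_k^2\le K^2L^{-m'+C\eta}$. The blocks are conditionally independent, and $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. Thus
$$\mathbb E\Big[\prod_{k\text{ clean}}(1+\lambda\Delta_k)^{-1}\,\Big|\,\mathcal U\Big]\le\exp\big(2L^{-2\zeta+C\eta}\big)\le2.$$
W.h.p., the clean blocks contribute at least $-\log L$ to the logarithm of the chart.

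**Other blocks.** Every other block contains a wrong time. Unless Chart 1 fires, their negative contributions total at most $C\lambda nL^{b-1+o(1)}\le L^{b/2-1+o(1)}=o(1)$ in absolute value, w.h.p.

**Missed shifts.** Call a quiet block *missed* if the regime is $1$ throughout it, all its times are near, and over the block
$$|\log R_U-\rho n\Lambda'(p)|\le n^{2/3},\qquad|\log R_M-\bar\rho n\Lambda'(q)|\le n^{2/3}.$$
Suppose first that the records are IID from $P$. By exponential tilting, Chebyshev's inequality and (10), the two displayed conditions have probabilities $L^{-g+o(1)}$ and $L^{-m+o(1)}$. Requiring all times to be near involves only the update records, and removes at most $L^{-g-\zeta}$ from the first probability. By independence, the joint probability is $L^{-g-m+o(1)}$.

Now use $\Lambda'(a)=D_a/a+\log\|\ell\|_a$ and equality in the constraint to get
$$\rho n\Lambda'(p)+\bar\rho n\Lambda'(q)=(g/p+m/q)\log L+O(1).$$
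The required regime path has conditional probability at least $1/(2L)$. By (6) and (4), a quiet block is therefore missed with conditional probability at least
$$L^{-1-g-m+g/p+m/q-C\eta}=L^{-(\Gamma+m')/2-C\eta}.$$
If $n_*/6$ blocks are quiet, (7) gives at least $L^{b-(\Gamma+m')/2-C\eta}$ missed blocks w.h.p.

A missed block is not clean. It has $W_k\ge KL^{-C\eta}\gg n$, so it contributes at least $\lambda KL^{-C\eta}$ to the logarithm of the chart. These contributions total at least
$$L^{(b-\Gamma)/2-\zeta-C\eta}\ge L^{\zeta/2}.$$
This exceeds all the losses, so Chart 2 fires.

### C.4 The third chart: many restless blocks

Call $t\le T/2$ a *departure* if it is not near but the preceding $N$ times are. A departure is *false* if the regime is $0$ on $[t-N,t)$.

Apply (6) to the update records before a block's first non-near time. This shows that a restless block contains a false departure with conditional probability at least $L^{-g-\zeta-C\eta}$. If $n_*/6$ blocks are restless, then by (7) there are w.h.p. at least $2k_0$ false departures, where
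$$k_0=\lceil L^{b-g-2\zeta}\rceil\to\infty.$$

**Long spacing (Theorem 3.1(b)).** Here **Chart 3** fires if $\sum\xi_j\ge\sqrt{6w\log L}$ over some $w$ consecutive times in $[1,T]$. By Azuma's inequality, its false alarm probability is at most $TL^{-3}=o(1)$.

The first false departure $t$ is determined at time $t-1$, and it starts a new model that is kept for $w$ patients. W.h.p. no shift occurs during these $w$ steps. Given $\mathcal U$, the sum over them then has mean at least $c\eta(\bar\rho w-1)\gg\sqrt{w\log L}$. By Hoeffding's inequality, Chart 3 fires w.h.p.

**Any spacing (Theorem 3.2).** Choose $z\in(g+2\zeta,z_0)$, and define $\theta>0$ by $3\theta=\bar\rho J_0-\rho\log\|\ell\|_z$. Call a departure $t$ *unsupported* if, for every $1\le s\le N$, the interval $[t-s,t)$ has
$$\log R_M\le-(\bar\rho J_0-\theta)s+\sqrt{\log L}.\tag{11}$$
The monitor can observe this property. Let $t_1<t_2<\cdots$ be the unsupported departures, and let $t_j'$ be the first monitoring time at or after $t_j$. Assumption 2.2 gives $f_{t_j'}=f_{t_j}$. Here **Chart 3** fires if $t_{k_0}$ exists and $\sum_{j\le k_0}\xi_{t_j'}\ge k_0^{2/3}$. Its false alarm probability is $o(1)$ by Azuma's inequality, with nonexistent terms set to zero.

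Given $\mathcal U$, (6) and Hoeffding's inequality show that a false departure violates (11) for some $s$ with probability at most $\sum_se^{-cs-c\sqrt{\log L}}=o(1)$. By Markov's inequality, at least half of the false departures are unsupported w.h.p. Hence $t_{k_0}$ exists in the restless case.

We next show that few of the selected departures follow a real shift. Let $E_t$ be the event that $t=t_j$ for some $j\le k_0$. It is determined by the seed and the records before $t$, and $\sum_t\Pr(E_t)\le k_0$. Let $k_1=\sum_t\mathbf 1\{E_t,\ S_{t-1}=1\}$.

If the regime is $1$ throughout $[t-N,t)$ and these times are near, then $\log\ell(O_j)$ has positive mean there. In this case (11) holds at $s=N$ with probability at most $e^{-cN}$, so such times contribute $o(1)$ to $\mathbb Ek_1$.

Otherwise, the last shift before $t$ was from $0$ to $1$ at a time $t-s$ with $1\le s\le N$. Call this event $F$, and let $F'$ be the event that the regime is $0$ on $[t-s-1,t)$. Changing measure on $[t-s,t)$ gives
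$$\Pr(E_t\cap F)=\frac1{L-1}\,\mathbb E\big[\mathbf 1_{E_t\cap F'}R_UR_M\big].$$
By (6) and successive conditioning, $\mathbb E[\mathbf 1_{E_t\cap F'}R_U^z]\le C(e^{C\eta}\|\ell\|_z^z)^{\rho s}$. Bounding $R_M$ by (11) and applying Hölder's inequality,
$$\Pr(E_t\cap F)\le L^{-1+o(1)}e^{-\theta s}\Pr(E_t)^{1-1/z}.$$
Summing over $s$ and $t$, and using concavity, yields
$$\mathbb Ek_1\le L^{-1+o(1)}\,T^{1/z}k_0^{1-1/z}+o(1)\le k_0L^{(g+2\zeta)/z-1+o(1)}+o(1)=o(k_0).$$

When $S_{t_j-1}=0$, we have $\mathbb E[\xi_{t_j'}\mid\mathcal F_{t_j-1}]\ge c\eta-O(1/L)$. Departures are more than $N$ steps apart, so each term is observed before the next departure. Azuma's inequality gives, w.h.p. whenever $t_{k_0}$ exists,
$$\sum_{j\le k_0}\xi_{t_j'}\ge c\eta(k_0-k_1)-k_1-k_0^{2/3}\ge k_0^{2/3}.$$
So Chart 3 fires.

For either theorem, the monitor that fires at the first alarm of the three charts has false alarm probability at most $2\alpha/3+o(1)\le\alpha$. It fires by time $T$ w.h.p. ∎

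## D Proof of Theorem 5.1

Return to the original labels, so that $S_0=0$. Define near times and Chart 1 as in Appendix C. Fix $\theta\in(0,1)$, with $(1-\theta)\bar\rho>\rho$ in case (a), and then take $\eta$ small. Set
$$n=\Big\lfloor\frac{(1-\theta)\log L}{\rho I}\Big\rfloor,\qquad n'=\Big\lceil\frac{2\log L}{\rho\bar\rho I}\Big\rceil.$$
W.h.p. $\kappa\le L\log\log L$, and no second shift occurs by $\kappa+n'$.

Let $\tau$ be the first non-near time at or after $\kappa$. Let $E_t$ now be the event that $t$ is among the first $N$ non-near times. Apply Lemma C.1 at time $\kappa-1$. W.h.p., either Chart 1 has already fired or fewer than $N$ non-near times precede $\kappa$. In the latter case, $E_\tau$ holds whenever $\tau$ is finite.

**The updater cannot react immediately.** By (6), the increments of $\log R_U$ at near update times in regime $1$ have conditional mean at most $I+C\eta$. By Azuma's inequality, w.h.p. $R_U\le L^{1-\theta/2}$ over $[\kappa,\min(\tau,\kappa+n))$.

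Let $\Pr_\infty$ denote the law without shifts. For $0\le s<n$, changing measure on the update records in $[k,k+s)$ gives
$$\Pr\big(\kappa=k,\ \text{no second shift by }k+s,\ E_{k+s},\ R_U\le L^{1-\theta/2}\big)\le L^{-\theta/2}\Pr\nolimits_\infty(E_{k+s}).$$
The sum over $k$ and $s$ is at most $nNL^{-\theta/2}=o(1)$. So w.h.p., either Chart 1 has fired or $\tau\ge\kappa+n$.

**Evidence collected meanwhile.** Let $G_{k,s}=\prod_{j=k}^{k+s-1}\psi_j(1)$, and take $s\in\{n,n'\}$. On the event $\tau\ge\kappa+s$, Hoeffding's inequality given $\mathcal U$, together with (8) and (9), shows that w.h.p.
$$\log G_{\kappa,s}\ge\bar\rho s(I-C\eta),\qquad M_{\kappa+s-1}\ge L^{-1-o(1)}G_{\kappa,s}.\tag{12}$$
In case (a), taking $s=n$ makes Chart 1 fire, which proves the claim.

**The look-back chart.** In case (b), add the following chart. At each of the first $N$ non-near times $t$, fire if $G_{k,n}\ge3Nn'/\alpha$ for some positive $k\in(t-n',t-n]$.

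Under $H_0^+$, condition on the whole model sequence. At most $Nn'$ fixed windows are then tested, and each $G_{k,n}$ has mean one. By Markov's inequality, the false alarm probability is at most $\alpha/3$. Since $H_0^+$ implies $H_0$, this chart and Chart 1 together have level at most $\alpha$.

If $\tau\ge\kappa+n'$, then (12) with $s=n'$ makes Chart 1 fire. If $\kappa+n\le\tau<\kappa+n'$, the look-back chart tests $k=\kappa$ at time $\tau$. By (12), $G_{\kappa,n}\ge L^c$ w.h.p., which exceeds the threshold. In either case an alarm occurs by time $\kappa+n'$. ∎
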